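\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\q}{\boldsymbol{q}}
\newcommand{\Q}{\boldsymbol{Q}}
\newcommand{\R}{\boldsymbol{R}}
\newcommand{\al}{\boldsymbol{\alpha}}

\title{A Two-Term Proof of the Variance Bound\\ for Characteristic Sensitivity Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of the theorem of Wang and Jacobs on the variance of the crossed gradient estimator, which is used to fit an ordinary differential equation to marginal observations. The estimator is an average of single samples, each multiplied by a mean over the remaining samples. Its error therefore splits into two terms, and both are bounded using only independence and the triangle inequality. No diagonal correction, Hoeffding decomposition or count of overlapping pairs is needed. The resulting inequality is stronger than the original: one term disappears, and the constant $49$ for $N\ge4$ samples becomes $8$ for $N\ge2$. The Eulerian sensitivity formula, its second-moment bound and the score identity are also proved, so that no result of the original paper is assumed.
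\end{abstract}

\section{Introduction}
\label{sec:intro}

When only some coordinates of a dynamical system can be observed, and only in distribution, its parameters must be fitted to marginal statistics. Consider
\begin{equation}
\label{eq:ode}
\dot{\q}(t)=\R(\q(t),t;\al),\qquad \q(0)=\q_0\sim f_0,
\end{equation}
with state $\q\in\RR^d$ and parameter $\al\in\RR^p$. The data are moments $\tilde\mu_k$ of the observed coordinates at a time $T$, and the model predicts moments $\mu_k(\al)$. The gradient of the least-squares loss is a sum of products $\Delta_k\,\partial_{\al}\mu_k$, where $\Delta_k=\mu_k-\tilde\mu_k$.

Wang and Jacobs \cite{WJ} estimate each product by a crossed U-statistic $\widehat g_k$ built from $N$ trajectories, and they prove two theorems. The first expresses the parameter derivative $G$ of the log-density through a backward characteristic. The second, which builds on the first and on which their convergence rates rest, bounds the variance of $\widehat g_k$. In the notation of Sections~\ref{sec:inverse} and~\ref{sec:variance}, it states that
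\begin{align}
\bigl(\E\|\widehat g_k-\E\widehat g_k\|^2\bigr)^{1/2}
&\le \frac{\sigma_k\|b_k\|+|\Delta_k|\,v_k}{\sqrt N}+\frac{2M_\varphi v_k}{\sqrt N-1},
&&N\ge2,\label{eq:WJ1}\\
\E\|\widehat g_k-\E\widehat g_k\|^2&\le \frac{49\,M_\varphi^4\Gamma_T^2}{N},
&&N\ge4.\label{eq:WJ2}
\end{align}

Two routes to such bounds are known. The proof in \cite{WJ} centers both factors, completes the double sum and subtracts its diagonal. This leaves four terms. Two of them contain products of dependent variables and are controlled through an almost sure bound. The classical route is that of Hoeffding \cite{Hoeffding}, which separates a U-statistic into linear and degenerate parts, or sorts the covariances between pairs of samples by their overlap. It gives the variance exactly. A revised version \cite{WJrev} of the paper also reports an exact variance. The appendix deriving it was not available for comparison, so Hoeffding's computation serves as the benchmark here.

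The ingredients used below have precedents. Writing a U-statistic through leave-one-out means is standard. The closest argument known to me is that of Titsias and Shi \cite[Appendix A.1]{TS}, who replace a leave-one-out baseline by its expectation. They show that the residual is uncorrelated with the main term, and deduce a lower bound on the variance of a different estimator. The formula for the transported density is Liouville's, and differentiating it in the parameter is the basis of continuous normalizing flows \cite{Chen}. The score identity belongs to the likelihood-ratio method \cite{Glynn}, whose failure for densities with a moving jump is well known \cite{Mohamed,RenFu}.

In this paper, \eqref{eq:WJ1} and \eqref{eq:WJ2} are deduced from a single two-term identity, \eqref{eq:split}, in which every product has independent factors. The simplification comes from not looking for cancellation between these products. Each one contains a centered mean of $N-1$ samples, so it is already of size $N^{-1/2}$ and the triangle inequality suffices. The sensitivity theorem is proved by the standard change of variables, without the Liouville partial differential equation. No novelty is claimed for that step.

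Section~\ref{sec:forward} lists the hypotheses. Section~\ref{sec:inverse} derives and bounds the sensitivity and identifies the moment gradient. Section~\ref{sec:variance} proves the variance theorem, and Section~\ref{sec:examples} gives two examples on sharpness.

\section{Characteristic forward problem}
\label{sec:forward}

\paragraph{Notation.}
The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix. For a random vector, $\|Z\|_2:=(\E\|Z\|^2)^{1/2}$. The horizon $T>0$ is fixed, and $h:=\nabla_{\q}\cdot\R$. The following hypotheses are those of \cite{WJ}.

\begin{assumption}[Regularity]
\label{ass:reg}
The parameter ranges over an open set $\mathcal A\subset\RR^p$. The field $\R$ is $C^1$ on $\RR^d\times[0,T]\times\mathcal A$, and $L_R:=\sup\|\nabla_{\q}\R\|<\infty$. The function $h$ is $C^1$ in $(\q,\al)$, and these derivatives stay bounded when $\q$ does. The interior $\Omega^\circ$ of the support of the probability density $f_0$ carries all of its mass. There $f_0$ is positive and $C^1$, and $C_{\nabla f}^2:=\E\|\nabla\log f_0(\q_0)\|^2<\infty$.
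\end{assumption}

\begin{assumption}[Uniform constants]
\label{ass:unif}
The suprema $M_R:=\sup\|\partial_{\al}\R\|$, $L_h:=\sup\|\nabla_{\q}h\|$ and $M_h:=\sup\|\partial_{\al}h\|$ are finite.
\end{assumption}

Write $\Phi_T(\q_0;\al)$ for the solution of \eqref{eq:ode} at time $T$, and $\q(t)=\q(t;\Q,\al)$ for the characteristic that ends at $\q(T)=\Q$. Both exist because $L_R<\infty$. The textbook theorem on differentiable dependence \cite[Chapter V, \S3]{Hartman} states that $\q$ is $C^1$ in $(t,\Q,\al)$, that $S(t):=\partial_{\al}\q(t;\Q,\al)$ is the unique solution of
\begin{equation}
\label{eq:S}
\dot S=\nabla_{\q}\R\,S+\partial_{\al}\R,\qquad S(T)=0,
\end{equation}
and that the map $\Phi_T^{-1}:\Q\mapsto\q(0)$ has Jacobian determinant
\begin{equation}
\label{eq:J}
J=\exp\Bigl(-\int_0^T h(\q(t),t;\al)\,dt\Bigr).
\end{equation}
By a change of variables, the density of $\q_T:=\Phi_T(\q_0;\al)$ is
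\begin{equation}
\label{eq:density}
f(\Q;\al)=f_0(\q(0))\,J .
\end{equation}

\section{Inverse problem}
\label{sec:inverse}

Let $\Pi:\RR^d\to\RR^{d_x}$ select the observed coordinates, and let $\varphi_1,\dots,\varphi_K$ be Borel functions on $\RR^{d_x}$ with $|\varphi_k|\le M_\varphi$. Their continuity, assumed in \cite{WJ}, is not needed. The datum $\tilde\mu_k$ is the mean of $\varphi_k$ under the observed distribution, so $|\tilde\mu_k|\le M_\varphi$. The model moment, the misfit and the weak loss are
\[
\mu_k(\al):=\E\,\varphi_k(\Pi\q_T),\qquad
\Delta_k:=\mu_k(\al)-\tilde\mu_k,\qquad
\mathcal J_K:=\frac12\sum_{k=1}^K\Delta_k^2 .
\]

\subsection{Parameter sensitivity of the density}

The Eulerian sensitivity is $G(\Q;\al):=\partial_{\al}\log f(\Q;\al)$, with $\Q$ held fixed. As in \cite{WJ}, it is considered at points whose characteristic starts in $\Omega^\circ$. Almost surely $\q_T$ is such a point, and inside an expectation $G$ means $G(\q_T;\al)$.

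\begin{theorem}[Sensitivity formula]
\label{thm:G}
Under Assumption~\ref{ass:reg}, with $S$ the solution of \eqref{eq:S},
\begin{equation}
\label{eq:G}
G=S(0)^{\top}\nabla\log f_0(\q(0))+r,
\qquad
r:=\partial_{\al}\log J=-\int_0^T\bigl[\partial_{\al}h+S(t)^{\top}\nabla_{\q}h\bigr]\,dt .
\end{equation}
\end{theorem}

\begin{proof}
Take the logarithm of \eqref{eq:density} and apply the chain rule. The integral in \eqref{eq:J} may be differentiated under the sign, at every $\Q$, because $\q$, $S$ and hence the bracket in \eqref{eq:G} are bounded on $[0,T]$, locally uniformly in $\al$.
\end{proof}

\begin{lemma}[Size of the sensitivity]
\label{lem:size}
Let Assumptions~\ref{ass:reg} and~\ref{ass:unif} hold, and put $\Sigma_s:=M_R\int_0^s e^{L_R\tau}d\tau$. Then
\[
\|S(t)\|\le\Sigma_{T-t},\qquad
\|r\|\le C_r:=(M_h+L_h\Sigma_T)T,\qquad
\E\|G\|^2\le\Gamma_T^2:=2C_r^2+2C_{\nabla f}^2\Sigma_T^2 .
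\]
\end{lemma}

\begin{proof}
By \eqref{eq:S}, $\|S(t)\|\le\int_t^T(L_R\|S(s)\|+M_R)\,ds$, and Gr\"onwall's inequality gives the first bound. As in \cite{WJ}, inserting it in \eqref{eq:G} gives $\|r\|\le C_r$ and $\|G\|\le C_r+\Sigma_T\|\nabla\log f_0(\q_0)\|$. Square and take the expectation.
\end{proof}

\subsection{Gradient of the moments}

Set $b_k:=\E[\varphi_k(\Pi\q_T)\,G]$. The variance theorem of \cite{WJ} also records that $b_k=\partial_{\al}\mu_k$. This identity plays no part in the variance bounds, but it does depend on how $f_0$ behaves at the edge of its support. The condition required is
\begin{equation}
\label{eq:nojump}
\nabla f_0=f_0\,\nabla\log f_0\quad\text{as distributions on }\RR^d,
\end{equation}
where the right side is extended by zero outside $\Omega^\circ$. It holds whenever $f_0\in C^1(\RR^d)$, since $f_0$ then attains its minimum $0$ at every point outside $\Omega^\circ$. Smoothness on all of $\RR^d$ is used in \cite{WJ} when the density is treated as a classical solution, and it is required explicitly in \cite{WJrev}. A remark in \cite{WJ} also admits uniform densities, but for those the identity can fail (Section~\ref{sec:jump}).

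\begin{lemma}[Score identity]
\label{lem:score}
Under Assumptions~\ref{ass:reg} and~\ref{ass:unif} and condition \eqref{eq:nojump}, $\partial_{\al}\mu_k=b_k$.
\end{lemma}

\begin{proof}
Both sides are linear in $f_0$. For $u\in W^{1,1}(\RR^d)$, put
\[
m_u(\al):=\int\varphi_k(\Pi\Phi_T)\,u\,d\q_0,\qquad
b_u(\al):=\int\varphi_k(\Pi\Phi_T)\,\bigl[S(0)^{\top}\nabla u+r\,u\bigr]\,d\q_0,
\]
with $S$ and $r$ taken on the characteristic that starts at $\q_0$. If $u\in C_c^\infty$, write $m_u=\int\varphi_k(\Pi\Q)\,u(\q(0))\,J\,d\Q$. Locally in $\al$, this integrand vanishes outside a fixed compact set and has a bounded $\al$-derivative. Differentiating, with $\partial_{\al}J=rJ$, and changing variables back gives $\partial_{\al}m_u=b_u$.

By \eqref{eq:nojump} and $C_{\nabla f}<\infty$, the density $f_0$ lies in $W^{1,1}(\RR^d)$, where $C_c^\infty$ is dense \cite[Theorem 9.2]{Brezis}. Let $u\to f_0$ in that space. Since $\varphi_k$, $S$ and $r$ are uniformly bounded, $m_u\to\mu_k$ and $b_u\to b_k$ uniformly in $\al$. The identity therefore passes to the limit.
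\end{proof}

\section{Variance of the crossed estimator}
\label{sec:variance}

Draw $N\ge2$ independent initial states from $f_0$, with terminal states $\q_T^{(i)}$. For a fixed $k$, let
\[
A_i:=\varphi_k(\Pi\q_T^{(i)})-\tilde\mu_k,\qquad
B_i:=\varphi_k(\Pi\q_T^{(i)})\,G(\q_T^{(i)};\al),\qquad
\widehat g_k:=\frac1{N(N-1)}\sum_{i\ne j}A_iB_j .
\]
The pairs $(A_i,B_i)$ are i.i.d.\ with mean $(\Delta_k,b_k)$. Their spreads $\sigma_k:=\|A_i-\Delta_k\|_2$ and $v_k:=\|B_i-b_k\|_2$ are finite by Lemma~\ref{lem:size}.

\begin{theorem}[Finite-sample variance]
\label{thm:var}
Under Assumptions~\ref{ass:reg} and~\ref{ass:unif}, for every $N\ge2$, one has $\E\widehat g_k=\Delta_kb_k$ and
\begin{align}
\|\widehat g_k-\E\widehat g_k\|_2
&\le\frac{\sigma_k\|b_k\|}{\sqrt N}+\frac{(\sigma_k^2+\Delta_k^2)^{1/2}\,v_k}{\sqrt{N-1}},
\label{eq:new1}\\
\E\|\widehat g_k-\E\widehat g_k\|^2
&\le\frac{4M_\varphi^4\,\E\|G\|^2}{N-1}\le\frac{8M_\varphi^4\Gamma_T^2}{N}.
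\label{eq:new2}
\end{align}
In particular, \eqref{eq:WJ1} and \eqref{eq:WJ2} hold.
\end{theorem}

\begin{proof}
Drop the index $k$. Let $\bar A$ be the mean of all the $A_i$, and let $\bar B_{-i}$ be the mean of the $B_j$ with $j\ne i$. Since $\widehat g=\frac1N\sum_iA_i\bar B_{-i}$,
\begin{equation}
\label{eq:split}
\boxed{\;\widehat g-\Delta b=(\bar A-\Delta)\,b+\frac1N\sum_{i=1}^NA_i\,(\bar B_{-i}-b).\;}
\end{equation}
The first term has mean zero and $L^2$ norm $\sigma\|b\|/\sqrt N$. Each product in the sum has independent factors, so it has mean zero and $L^2$ norm
\[
\|A_i\|_2\,\|\bar B_{-i}-b\|_2=(\sigma^2+\Delta^2)^{1/2}\,\frac{v}{\sqrt{N-1}} .
\]
Hence $\E\widehat g=\Delta b$, and the triangle inequality gives \eqref{eq:new1}.

For the constants, note that
\[
2\sigma^2+\Delta^2\le2(\sigma^2+\mu^2)+2\tilde\mu^2\le4M_\varphi^2,
\qquad
\|b\|^2+v^2=\E\|B_1\|^2\le M_\varphi^2\,\E\|G\|^2 .
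\]
The first of these, with $\sqrt{N-1}\ge\sqrt N-1$, turns \eqref{eq:new1} into \eqref{eq:WJ1}, even without the term $|\Delta|v/\sqrt N$. By Cauchy--Schwarz, the square of the right side of \eqref{eq:new1} is at most $(2\sigma^2+\Delta^2)(\|b\|^2+v^2)/(N-1)$. With Lemma~\ref{lem:size} and $N-1\ge N/2$, this gives \eqref{eq:new2}, and hence \eqref{eq:WJ2}.
\end{proof}

The constant $\Gamma_T$ is the one in \cite{WJ}, so the horizon enters through the same factor $e^{2L_RT}$ in $\Sigma_T^2$. Under \eqref{eq:nojump}, Lemma~\ref{lem:score} shows that $\sum_k\widehat g_k$ is an unbiased estimator of $\partial_{\al}\mathcal J_K$.

\begin{remark}[Unbounded test functions]
The proof of \eqref{eq:new1} uses only that the pairs $(A_i,B_i)$ are i.i.d.\ and square integrable. That inequality therefore also holds for polynomial test functions and for the pathwise samples $B_i$ of \cite{WJrev}, whenever the second moments are finite.
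\end{remark}

\begin{remark}[Exact fit]
The last term of \eqref{eq:WJ1} is called higher order in \cite{WJ}, although as written it is of order $N^{-1/2}$, like the last term of \eqref{eq:new1}. The description is justified at $\Delta_k=0$ by Hoeffding's orthogonality argument, which the stated bounds do not need. In that case the products $A_i(B_j-b_k)$ with $i<j$ are orthogonal, because two different pairs leave some centered factor unmatched. The same holds for $i>j$. The second term of \eqref{eq:split} then has norm at most $\sigma_kv_k\sqrt{2/(N(N-1))}$, and the noise is $\sigma_k\|b_k\|/\sqrt N+O(1/N)$.
\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Example 1: The constant in the variance bound}

Take $d=d_x=p=1$, $R=\alpha$, a standard normal $f_0$ and $\varphi=\tanh$. Then $M_\varphi=1$ and $G=Tq_0$. Let the observed distribution be $\mathcal N(-c,1)$, evaluate the estimator at $\alpha=c$, and let $c\to\infty$. By dominated convergence, $\widehat g\to\frac{2T}{N}\sum_iq_0^{(i)}$ in $L^2$, so its variance tends to $4\,\E\|G\|^2/N$. Thus the factor $4$ in \eqref{eq:new2} cannot be replaced by a smaller constant valid for all $N$.

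\subsection{Example 2: A jump in the initial density}
\label{sec:jump}

Let $f_0$ be uniform on the unit disc in $\RR^2$, with the first coordinate $x$ observed. Take $\R=(\alpha,0)$ and $\varphi=\sin$. Then $G=0$ almost surely, so $b=0$. On the other hand $\mu(\alpha)=\E\sin(x_0+\alpha T)$, so $\mu'(0)=T\,\E\cos x_0>0$. Theorems~\ref{thm:G} and~\ref{thm:var} hold for this density, but the score identity does not.

More generally, take any $f_0$ as in Assumption~\ref{ass:reg}, let $\R=\al\in\RR^d$, and observe every coordinate. Then $G=-T\nabla\log f_0(\q_0)$, and for $\varphi\in C_c^\infty$ the score identity at $\al=0$ reads
\[
\int f_0\,\nabla\varphi=-\int\varphi\,f_0\,\nabla\log f_0 .
\]
Its validity for all such $\varphi$ is exactly \eqref{eq:nojump}. That condition is therefore necessary, as well as sufficient, for the score identity to hold in all models with initial density $f_0$.

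\section{Conclusion}

The variance theorem for the crossed estimator follows from replacing each leave-one-out mean by its expectation and applying the triangle inequality. The argument keeps the hypotheses of \cite{WJ} and improves both of its inequalities. It does not give the exact variance, for which Hoeffding's computation remains the appropriate tool.

\begin{thebibliography}{99}

\bibitem{Brezis}
H.~Brezis, \emph{Functional Analysis, Sobolev Spaces and Partial Differential Equations}, Springer, 2011.

\bibitem{Chen}
R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud, \emph{Neural ordinary differential equations}, Advances in Neural Information Processing Systems, 31 (2018).

\bibitem{Glynn}
P.~W. Glynn, \emph{Likelihood ratio gradient estimation for stochastic systems}, Communications of the ACM, 33 (1990), pp.~75--84.

\bibitem{Hartman}
P.~Hartman, \emph{Ordinary Differential Equations}, 2nd ed., SIAM, 2002.

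\bibitem{Hoeffding}
W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Annals of Mathematical Statistics, 19 (1948), pp.~293--325.

\bibitem{Mohamed}
S.~Mohamed, M.~Rosca, M.~Figurnov, and A.~Mnih, \emph{Monte Carlo gradient estimation in machine learning}, Journal of Machine Learning Research, 21 (2020); arXiv:1906.10652, \S4.3.2.

\bibitem{RenFu}
X.~Ren and M.~C. Fu, \emph{Generalizing the generalized likelihood ratio method through a push-out Leibniz integration approach}, arXiv:2504.19366, 2025.

\bibitem{TS}
M.~K. Titsias and J.~Shi, \emph{Double control variates for gradient estimation in discrete latent variable models}, AISTATS, 2022; arXiv:2111.05300.

\bibitem{WJ}
Q.~Wang and G.~Jacobs, \emph{Characteristic sensitivity ensembles for inference of hidden dynamics from marginal observations}, arXiv:2608.06190, August 2026.

\bibitem{WJrev}
Q.~Wang and G.~Jacobs, \emph{Inferring hidden dynamics from marginal observations along Liouville characteristics}, revised version of arXiv:2608.06190.

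\end{thebibliography}
\end{document}
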